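# Optimal Graphs for Bayesian Updating from a Reservoir of Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-enabled MCMC updates a prior known only through a reservoir of $B$ draws in $\mathbb R^d$. It proposes moves along a graph built before the likelihood is seen. Its known mixing time bound is proportional to $W$, the maximum of the likelihood divided by its prior mean, and makes no use of the graph. We determine how much a graph can help.

Nearest-neighbor graphs can require order $W$ steps, whatever the number of neighbors. For every reservoir, however multimodal, we construct a single graph that reduces this to $\{C(1+d^{-1}\log W)\}^{d/2}$ steps for all well-conditioned log-concave likelihoods, up to logarithmic factors in the range of length scales. No graph does better, apart from the value of $C$. In fixed dimension, no adaptive algorithm saves more than a power of $\log\log W$ in likelihood evaluations. For a reservoir drawn from a log-concave prior, a larger reservoir makes the chain faster: the optimal warm-start mixing time is $\exp\{\Theta(d(W/B)^{2/d})\}$, up to polynomial factors.

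## 1 Introduction

In federated learning, meta-analysis and transfer learning, the prior for a new analysis is often the posterior of an earlier one, and it arrives as a reservoir of Monte Carlo draws. Zhong, Ji and Zheng (2024) introduced Federated Latent Graph MCMC (FLaG-MCMC) for this setting. A graph is built on the reservoir, and a Metropolis–Hastings chain combines moves along its edges with uniform refreshes. Each transition uses one likelihood evaluation and never sums over the reservoir.

The total cost then depends on the mixing time. Write $\widetilde\pi$ for the kernel representation of the reservoir, $L$ for the new likelihood, and
$$W=\frac{\sup_\theta L(\theta)}{\int L\,d\widetilde\pi}.$$
Theorem 3.3 of Zhong, Ji and Zheng bounds the time to reach total variation distance $\delta$ by $\lceil\rho^{-1}W\log(1/\delta)\rceil$, where $\rho$ is the refresh probability. This bound is smallest when the graph is never used. It is also large when the new data are informative: a study with $n$ observations typically has $W\asymp n^{d/2}$.

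We ask whether a graph can remove this cost, and which graph should be built. The graph must be chosen without knowing the likelihood, and the posterior can be multimodal even when the likelihood is Gaussian. A large cluster with low likelihood may carry as much posterior mass as a distant handful of draws with high likelihood.

Our construction rests on two facts. Every posterior with a smooth log-likelihood lies pointwise below the envelope of the posteriors with spherical Gaussian likelihoods. The mass of this envelope in a ball has a bound that does not depend on the reservoir. We use the envelope, at every length scale, as the edge weights.

**Contributions.** We obtain three sets of results.

1. The nearest-neighbor graph of FLaG-MCMC can require order $W$ steps under every choice of its tuning parameters (Theorem 3.1).
2. The envelope graph replaces $W$ by $(\log W)^{d/2}$, for every reservoir and every starting state, and adapts to the intrinsic dimension of the reservoir (Theorem 3.2). The rate is optimal among graphs and nearly optimal among all algorithms (Theorem 3.3).
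3. For log-concave priors we determine the tradeoff between reservoir size and mixing time, up to constants in the exponent (Theorems 3.4 and 3.5). In particular, the chain mixes in time polynomial in $d$ once $B\ge W(Cd)^{d/2}$.

**Related work.** Proposing from the draws of an earlier stage is standard in recursive Bayesian inference (Hooten, Johnson and Brost, 2021; Yoo, Barreto and Hooten, 2026). The factor $W$ is the classical rate of such an independence sampler (Mengersen and Tweedie, 1996). Boyd, Diaconis and Xiao (2004) optimize a chain for one known target, and Duan and Bhattacharya (2024) build a graph from approximate draws of the target itself. Guan and Krone (2007) use long jumps for mixtures of log-concave densities. Polynomial bounds for random walk Metropolis (Dwivedi et al., 2019; Andrieu et al., 2024) require a density that can be evaluated and has good isoperimetry. We know of no earlier bound that improves on $W$ for one graph serving a whole class of likelihoods on an arbitrary reservoir.

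Several of our tools have precedents. Multiscale links and nets come from routing and proximity search (Kleinberg, 2000; Krauthgamer and Lee, 2004; Slivkins, 2005), and Laarhoven (2018) studies graph search when $d\asymp\log B$. The envelope is the maximized likelihood of Shtarkov (1987). We bound its mass by the device of adding a point to its dual vector, due to Minty (1962) and used by Dudley (1974) to approximate convex bodies. Theorem 3.3(b) is a hidden-bump argument, as in Chewi et al. (2023). Theorem 3.4 uses the weights of Coifman and Lafon (2006) and a comparison with the proximal sampler (Lee, Shen and Tian, 2021; Chen et al., 2022).

**Organization.** Section 2 describes the chain and the graphs. Section 3 states the results, Section 4 applies them to logistic regression, and Section 5 concludes. All proofs are in Appendix A.

## 2 Graphs for Posterior Transfer

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $[B]=\{1,\ldots,B\}$.

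### 2.1 The Graph-Enabled Transition

Let $m_1,\ldots,m_B\in\mathbb R^d$ be the kernel centers, or *anchors*. Repetitions are allowed. Let $K_h$ be a probability kernel supported in the ball of radius $h\ge0$, with $K_0$ a point mass. The prior and the augmented target are
$$\widetilde\pi(\theta)=\frac1B\sum_{b}K_h(\theta-m_b),\qquad \widehat\Pi(\theta,b)\propto K_h(\theta-m_b)L(\theta).$$
The state space is $\{(\theta,b):|\theta-m_b|\le h\}$.

A *graph* is a Markov matrix $q$ on $[B]$ that may depend on the reservoir but not on $L$. From $(\theta,b)$, the chain proposes $b'\sim q(b,\cdot)$ and $\theta'\sim K_h(\cdot-m_{b'})$. It accepts with probability
$$\min\left\{1,\frac{L(\theta')q(b',b)}{L(\theta)q(b,b')}\right\}.$$
This is the FLaG-MCMC transition with proposal kernel $K_h$. Its transition kernel $P$ is reversible with respect to $\widehat\Pi$. In the original method, $q$ draws a uniform anchor with probability $\rho$, and otherwise a uniform neighbor in the symmetrized $k$-nearest-neighbor graph.

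We write $t_{\rm mix}(\delta)$ for the total variation mixing time from the worst starting state. The relaxation time, which controls the variance of ergodic averages, is
$$t_{\rm rel}=\sup_\psi\frac{\operatorname{Var}_{\widehat\Pi}(\psi)}{\mathcal E(\psi)},\qquad \mathcal E(\psi)=\frac12\iint\{\psi(x)-\psi(x')\}^2\,\widehat\Pi(dx)P(x,dx').$$

### 2.2 The Envelope Graph

The construction takes three inputs: a bound $H\ge5$ on $\log W$, a condition number $\kappa\ge1$, and a finest scale $r_0>0$ with $r_0\ge\kappa Hh$. Put $\Lambda=2^{19}\kappa H$. We have not optimized numerical constants.

Let $J$ be the least positive integer such that $2^{J-1}r_0$ is at least the diameter of the reservoir. For each scale $r=2^jr_0$ with $0\le j<J$, choose a maximal set of anchors whose pairwise distances exceed $r$. Each chosen point $a$ defines a *block* $A=\{b:|m_b-a|\le2r\}$. For $b\in A$, set
$$e_A(b)=\max_{|v-a|\le3r}\ \frac{\exp\{-\Lambda|m_b-v|^2/(2r^2)\}}{\sum_{b'\in A}\exp\{-\Lambda|m_{b'}-v|^2/(2r^2)\}}.$$
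Thus $e_A(b)$ is the largest posterior probability that a nearby Gaussian likelihood of the given width can assign to $b$ within its block. Its logarithm is the value of a concave maximization in $d$ variables.

Define the *load*
$$Z=\max_b\sum_{A\ni b}\ \sum_{b'\in A}e_A(b').$$
The *envelope graph* is
$$q(b,b')=\frac{\rho_b}{B}+\frac1{2Z}\sum_{A\ni b,b'}\min\left\{e_A(b'),\frac{e^{2H}}B\right\},\tag{1}$$
where $\rho_b\in[1/2,1]$ makes each row sum to one.

By a volume bound, an anchor lies in at most $5^d$ blocks per scale. The graph is therefore stored in $O(5^dJB)$ numbers. With alias tables, a transition takes one likelihood evaluation and $O(5^dJ)$ table lookups.

### 2.3 The Diffusion Graph

For log-concave priors a simpler graph suffices. Let $\varphi_s$ be the $N(0,s^2I_d)$ density. Fix $s_0>0$ and a number of scales $J$, and put $s_j=2^js_0$. The *diffusion graph* is
$$q(b,b')=\frac12\mathbf 1\{b=b'\}+\frac1{2J}\sum_{j=0}^{J-1}\frac{\varphi_{s_j}(m_b-m_{b'})}{\sum_{b''}\varphi_{s_j}(m_b-m_{b''})}.\tag{2}$$

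## 3 Theoretical Properties

We first show that the known bound cannot be improved for the nearest-neighbor graph.

**Theorem 3.1 (Nearest-neighbor graphs).** *Let $N\ge4$ be an integer and let $B$ be a multiple of $N$. There are $B$ distinct anchors in $\mathbb R$ and a Gaussian likelihood such that, for every $h\le(\log N)^{-1/2}$, we have $cN\le W\le CN$, and the symmetrized $k$-nearest-neighbor chain has $t_{\rm rel}\ge cW$ for every $k$ and $\rho$.*

Next we describe the likelihoods served by the envelope graph. Write $L=e^{-f}$, normalized so that $\min f=f(\theta_0)=0$. Let
$$r(E)=\max\{|\theta-\theta_0|:f(\theta)\le E\},\qquad R=r(H).$$

**Assumption 1.** The function $f$ is convex and differentiable with bounded sublevel sets, and:

- (i) $\nabla f$ is $(2\kappa H/R^2)$-Lipschitz;
- (ii) $|\nabla f(\theta)|\le2\sqrt\kappa\,E/r(E)$ whenever $E\ge\max\{H,f(\theta)\}$;
- (iii) $W\le e^H$ and $R\ge r_0$.

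**Remark 1.** Conditions (i) and (ii) hold whenever $\alpha I_d\preceq\nabla^2f\preceq\kappa\alpha I_d$ for some $\alpha>0$, because then $r(E)^2\le2E/\alpha$ and $|\nabla f|^2\le2\kappa\alpha f$. They also allow $f$ to grow linearly in the tails, as in Section 4. The graph knows neither $\theta_0$ nor $R$.

We say that the reservoir has *doubling dimension* at most $D\ge1$ if each of its subsets splits into at most $2^D$ parts of at most half the diameter.

**Theorem 3.2 (Mixing on every reservoir).** *For every reservoir and every likelihood satisfying Assumption 1, the chain on the envelope graph satisfies*
$$t_{\rm rel}\le CZ,\qquad t_{\rm mix}(\delta)\le C(J+\log\kappa)\,Z\log(2/\delta).$$
*Moreover,*
$$Z\le J\min\left[\left\{C\left(1+\frac{\kappa H}{d}\right)\right\}^{d/2},\ \left\{C\left(1+\frac{\kappa H}{D}\right)\right\}^{D}\right].\tag{3}$$

**Remark 2.** The load $Z$ is known once the graph is built, so the bound is available before any data are seen. The choice $H=\log B$ covers all likelihoods with $W\le B$. For bounded $\kappa$ and $J=B^{o(1)}$, the mixing time is then $B^{o(1)}$ whenever $\min(d,D)=o(\log B)$. The usual conditions for kernel consistency, $h\to0$ and $Bh^d\to\infty$, already force $d=o(\log B)$.

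The first bound in (3) is optimal.

**Theorem 3.3 (Lower bounds for all graphs and all algorithms).** *For all $d\ge1$ and $H\ge Cd$, there are a reservoir in $\mathbb R^d$ and a finite family of likelihoods with $\frac32I_d\preceq\nabla^2f\preceq\frac52I_d$ for which the following holds. For every $h\le H^{-1/2}/4$, the family satisfies Assumption 1 with $\kappa=2$ and $J=1$, and:*

*(a) For every graph, some likelihood in the family has*
$$\min\{t_{\rm rel},\,t_{\rm mix}(1/4)\}\ge(cH/d)^{d/2}.$$

*(b) Suppose a randomized algorithm knows the reservoir and adaptively queries $f$ and its derivatives at no more than $T$ points. If, for every likelihood in the family, its output is within total variation distance $1/4$ of the posterior, then*
$$T\ge\left\{\frac{cH}{d\log(H/d)}\right\}^{d/2}.$$

Linear dependence of $t_{\rm rel}$ on $J$ is also necessary in general; see the end of Appendix A.3.

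Finally, we consider reservoirs drawn from a log-concave prior. Here the exponential dependence on $d$ can be removed by enlarging the reservoir.

**Assumption 2.** The bandwidth is $h=0$, and the anchors are i.i.d. from $\pi_0\propto e^{-U}$. Both $U$ and $f$ are convex with $\beta$-Lipschitz gradients. The sum $V=U+f$ is $(\beta/\kappa)$-strongly convex for some $\kappa\ge1$, and its minimizer $\widehat\theta$ satisfies $|\nabla U(\widehat\theta)|^2\le100\beta d$.

The last condition excludes gross conflict between prior and data. Let $W_*=\sup L/\int L\,d\pi_0$ be the population version of $W$.

**Theorem 3.4 (Mixing for log-concave priors).** *Suppose Assumption 2 holds. Let $\varepsilon\in[1/d,1]$ and $\delta\in(0,1/2]$. Suppose that some scale in (2) satisfies $\varepsilon/(4\beta)\le s_j^2\le\varepsilon/\beta$, and that*
$$B\ge W_*\,(C\kappa/\varepsilon)^{d/2}(\kappa d/\delta)^C.$$
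*Then, with probability at least $1-\delta$ over the reservoir, the chain on the diffusion graph started from any law bounded by $\widehat\Pi/\delta$ is within total variation distance $\delta$ of $\widehat\Pi$ after*
$$J\,(\kappa d/\delta)^C\,e^{C\varepsilon d}\quad\text{steps.}$$

**Theorem 3.5 (Optimality of the tradeoff).** *Let $h=0$ and let the anchors be i.i.d. $N(0,I_d)$. For $\beta\ge1$, let $L(\theta)=\exp(-\beta|\theta-y|^2/2)$, where $y\sim N(0,(1+\beta^{-1})I_d)$ is independent of the reservoir. Suppose $\varepsilon:=\beta B^{-2/d}\le c$. For every rule that builds a graph from the reservoir, the following holds with probability at least $1-Ce^{-c\varepsilon d}$:*

- *Assumption 2 holds with $\kappa=1$, and $\varepsilon\le(W_*/B)^{2/d}\le15\varepsilon$;*
- *from some initial law bounded by $2\widehat\Pi$, the chain needs at least $ce^{c\varepsilon d}$ steps to come within distance $1/4$ of $\widehat\Pi$.*

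**Remark 3.** Fix $\kappa$ and $\delta\le1/4$, and suppose $(W_*/B)^{2/d}$ is below a small constant. Theorems 3.4 and 3.5 show that the best warm-start mixing time that a graph can guarantee is
$$\exp\{\Theta(d\,(W_*/B)^{2/d})\},$$
up to a factor $Jd^{O(1)}$. Polynomial mixing thus sets in at $B=W_*\{\Theta(d/\log d)\}^{d/2}$.

## 4 Example: Transfer to a Large Logistic Study

Consider a receiving study that fits a logistic regression to $n$ observations, as in the evidence synthesis example of Zhong, Ji and Zheng. Fix $d$. Suppose the covariates have norm at most $C_1$, and that $\nabla^2f\succeq2c_1nI_d$ on the unit ball around the maximum likelihood estimate $\theta_0$. Then
$$\nabla^2f\preceq C_1^2nI_d,\qquad|\nabla f|\le\min\{C_1\sqrt{2nf},\,C_1n\},\qquad r(E)\le\max\left\{\sqrt{\frac{E}{c_1n}},\frac{E}{c_1n}\right\}.$$
Hence conditions (i) and (ii) of Assumption 1 hold for all $H\le c_1n$, with $\kappa$ depending only on $c_1$ and $C_1$.

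Suppose also that $\widetilde\pi$ is bounded above, is bounded below near $\theta_0$, and has support of diameter $n^{O(1)}$. Then $W\asymp n^{d/2}$. We may take $H\asymp\log n$ and $r_0\asymp n^{-1/2}$, with any bandwidth $h\le r_0/(\kappa H)$, so that $J=O(\log n)$. Theorem 3.2 gives
$$t_{\rm mix}(1/4)=O\big((\log n)^{2+d/2}\big),$$
whereas the earlier bound is of order $n^{d/2}$. The inherited prior may have any number of modes.

## 5 Discussion and Conclusions

A graph built without the likelihood can reduce the mixing time from $W$ to a power of $\log W$, and in dimension $d$ the best possible power is $d/2$. Proximity alone does not achieve this. The envelope graph weights each anchor by the posterior mass that some future likelihood could give it, which keeps small clusters reachable. For a log-concave prior, extra draws supply short edges and reduce the mixing time to a polynomial in $d$.

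The results have limits. Theorem 3.2 requires a compactly supported kernel that is narrow relative to the likelihood, and its constants are large. Our lower bounds are for bounded condition numbers. Theorem 3.4 concerns warm starts and an unsmoothed reservoir. We also count transitions rather than preprocessing, which is polynomial in $B$ but uses no likelihood evaluations and can be shared among receiving studies. Building the envelope graph in nearly linear time with practical constants is a natural next problem.

## Appendix A: Proofs of Theoretical Results

Let $\widehat p_b$ be the stationary probability of anchor $b$. Let $F(b,b')$ be the stationary probability of a step from anchor $b$ to anchor $b'\ne b$. By reversibility,
$$F(b,b')\le\min\{\widehat p_b\,q(b,b'),\ \widehat p_{b'}\,q(b',b)\}.\tag{4}$$
For a set $S$ of anchors, let $F(S)$ be its total outflow and let $\mu=\min\{\widehat p(S),1-\widehat p(S)\}$. We use the bottleneck bounds
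$$t_{\rm rel}\ge\frac{\mu}{2F(S)},\qquad t_{\rm mix}(1/4)\ge\frac{\mu}{4F(S)}.\tag{5}$$
The first follows by testing with the indicator of $S$. For the second, start from $\widehat\Pi$ conditioned on the lighter side. The chain leaves that side within $t$ steps with probability at most $tF(S)/\mu$.

### A.1 Proof of Theorem 3.1

Let $a=\sqrt{2\log N}$ and $n=B/N$. Place $n$ anchors within $1/(10a)$ of $a$, and the remaining set $S$ within $1/(10a)$ of $0$. Take $L(\theta)=e^{-(\theta-a)^2/2}$. On the kernel supports, $L\asymp1$ in the first cluster and $L\asymp1/N$ in $S$. Hence $W\asymp N$, both clusters have mass at least $c$, and $\widehat p_b\le C/B$ on $S$.

Every degree is at least $k$. If $k<B/2$, the $k$ nearest neighbors of each anchor in $S$ lie in $S$, so at most $nk$ edges join the clusters. If $k\ge B/2$, at most $nB\le2nk$ edges join them. In both cases the neighbor proposals from $S$ to its complement have total mass at most $2n$. The uniform proposals have total mass at most $n$. Thus $F(S)\le Cn/B=C/N$, and (5) applies. ∎

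### A.2 Proof of Theorem 3.2

For a function $g$, let $\gamma_g(b)=e^{-g(m_b)}/\sum_{b'=1}^Be^{-g(m_{b'})}$.

**Lemma 1 (Domination).** *Let $u\ge r_0$. Suppose $\nabla g$ is $\Lambda/(16u^2)$-Lipschitz and vanishes at $\theta_0$. If $m_b$ and $m_{b'}$ lie within distance $u$ of $\theta_0$, then*
$$q(b,b')\ge\frac1{2Z}\min\{\gamma_g(b'),\,e^{2H}/B\}.$$

*Proof.* Let $r$ be the smallest scale with $r\ge2u$, or the largest scale if there is none. Then $r\le4u$, and the anchors within distance $u$ of $\theta_0$ form a set of diameter at most $r$. They therefore lie in one block $A$ of scale $r$, with center $a$.

Put $v=m_{b'}-(r^2/\Lambda)\nabla g(m_{b'})$. Since $|\nabla g(m_{b'})|\le\Lambda/(4r)$, we have $|v-a|\le3r$. Since $\nabla g$ is $\Lambda/r^2$-Lipschitz, every $x$ satisfies
$$g(x)-g(m_{b'})\le\langle\nabla g(m_{b'}),x-m_{b'}\rangle+\frac{\Lambda|x-m_{b'}|^2}{2r^2}=\frac{\Lambda}{2r^2}\big(|x-v|^2-|m_{b'}-v|^2\big).$$
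Negating, exponentiating and summing over the anchors $x$ of $A$ gives $1/\gamma_g(b')\ge1/e_A(b')$. Now use (1). ∎

**Lemma 2 (Mass of the envelope).** *Every block satisfies*
$$1\le\sum_{b\in A}e_A(b)\le\min\left\{e^{d/4}\big(1+10\sqrt{\Lambda/d}\big)^d,\ e^{6D}(1+8\Lambda/D)^D\right\}.$$

*Proof.* Translate and rescale so that $a=0$ and $r^2=\Lambda$. Let $p_v$ be the probability vector on $A$ proportional to $e^{-|m_b-v|^2/2}$. The lower bound holds because $e_A\ge p_0$.

Choose $v_b$ with $|v_b|\le3\sqrt\Lambda$ and $e_A(b)=p_{v_b}(b)$. For $b,b'\in A$,
$$\frac{p_{v_b}(b)\,p_{v_{b'}}(b')}{p_{v_{b'}}(b)\,p_{v_b}(b')}=\exp\langle v_b-v_{b'},m_b-m_{b'}\rangle.$$
Since $p_{v_{b'}}(b')\ge p_{v_b}(b')$, it follows that
$$e_A(b)\le p_{v_{b'}}(b)\exp\langle v_b-v_{b'},m_b-m_{b'}\rangle.\tag{6}$$

Put $z_b=m_b+v_b$, so that $|z_b|\le5\sqrt\Lambda$. The inner product in (6) is at most $|z_b-z_{b'}|^2/4$. Take a maximal set of representatives $b'$ whose points $z_{b'}$ are more than $\sqrt d$ apart. There are at most $(1+10\sqrt{\Lambda/d})^d$ of them. Assign each $b$ to a representative with $|z_b-z_{b'}|\le\sqrt d$. By (6), each class contributes at most $e^{d/4}$.

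Alternatively, split $A$ into at most $(1+8\Lambda/D)^D$ parts of diameter at most $D/\sqrt\Lambda$. Within a part the inner product is at most $6D$, so each part contributes at most $e^{6D}$. ∎

An anchor lies in at most $\min(5^d,4^D)$ blocks per scale, so Lemma 2 proves (3). It remains to bound the two times in terms of $Z$.

**Step 1. Preliminaries.** For a state $x=(\theta,b)$ write $f(x)=f(\theta)$. Let $\lambda$ be the law of $(\theta,b)$ when $b$ is uniform and $\theta\sim K_h(\cdot-m_b)$. Then $\widehat\Pi=We^{-f}\lambda$.

Put $w=Bq$. By Lemma 2, $Z$ is at least the number of blocks containing any one anchor, so $1/2\le w\le e^{2H}$. The accepted part of $P(x,dx')$ is
$$\min\{w(b,b'),\ w(b',b)\,e^{f(x)-f(x')}\}\,\lambda(dx').\tag{7}$$

Condition (i) gives $|\nabla f|^2\le4\kappa Hf/R^2$, and we have $h\le R/(\kappa H)$. A Taylor bound therefore shows that, for every state,
$$|f(\theta)-f(m_b)|\le3\sqrt{E/H}\quad\text{whenever }E\ge H\text{ and }\min\{f(\theta),f(m_b)\}\le E.\tag{8}$$

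We draw two consequences. First, $\lambda(f\le2H)\ge e^{-H}-e^{-2H}\ge e^{-2H}$. By (8) and $H\ge5$, this gives
$$\#\{b:f(m_b)\le3H\}\ge Be^{-2H}.\tag{9}$$
Second, splitting the anchors according to whether $f(m_b)\le H$ gives
$$\frac1B\sum_be^{-f(m_b)}\le\frac{e^3}{W}+e^{-H}\le\frac CW.\tag{10}$$

Define the core $\mathcal C=\{x:f(x)\le40H\}$. It satisfies $\widehat\Pi(\mathcal C^c)\le e^{-39H}$.

**Step 2. Minorization in the core.** By convexity $r(40H)\le40R$, so the anchors of core states lie within $u=41R$ of $\theta_0$. Since $\Lambda/(16u^2)\ge2\kappa H/R^2$, Lemma 1 applies with $g=f$. Together with (8), (10) and $W\le e^{2H}$, it gives
$$w(b,b')\ge cWe^{-f(x')}/Z\qquad(x,x'\in\mathcal C).$$
We use this bound in both directions in (7) and obtain
$$P(x,dx')\ge(c/Z)\,\widehat\Pi(dx')\qquad\text{on }\mathcal C\times\mathcal C.\tag{11}$$

**Step 3. Descent outside the core.** Let $E=f(x)>40H$. We construct a probability measure $Q_x$ such that
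$$P(x,\cdot)\ge\frac{Q_x}{4Z},\qquad Q_x\le2e^{2H}\lambda,\qquad Q_x(f\le E/4)=1.\tag{12}$$

Put $u=2r(E)$ and $G=\{\theta:f(\theta)\le3H\}$, and let
$$g=\frac{\Lambda}{32u^2}\operatorname{dist}(\cdot,G)^2.$$
The set $G$ is convex and contains $\theta_0$, so $g$ satisfies the hypothesis of Lemma 1. By (9), $\gamma_g(b')\le e^{2H-g(m_{b'})}/B$.

Call $b'$ *near* if $\operatorname{dist}(m_{b'},G)\le r(E)/(32\sqrt\kappa)$. Every other anchor has $g\ge\Lambda/(2^{17}\kappa)=4H$. The near anchors therefore carry $\gamma_g$-mass at least $1-e^{-2H}\ge1/2$. Let $Q_x$ draw $b'$ from $\gamma_g$ conditioned on being near, and then draw $\theta'\sim K_h(\cdot-m_{b'})$. The second claim in (12) follows.

For a near anchor, integrate condition (ii) along the shortest segment from $G$ to $m_{b'}$. The function $f$ stays below $E$ on this segment, and $f(m_{b'})\le3H+E/16$. By (8), $E>40H$ and $H\ge5$,
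$$f(\theta')\le3H+E/16+3\sqrt{E/H}\le E/4.$$
This is the third claim.

Both $m_b$ and $m_{b'}$ lie within $u$ of $\theta_0$, so Lemma 1 gives $w(b,b')\ge B\gamma_g(b')/(2Z)$. The other term in (7) is at least $e^{3E/4}/2\ge e^{2H}\ge w(b,b')$. This proves the first claim.

**Step 4. Relaxation time.** Let $\psi\in L^2(\widehat\Pi)$ be centered so that $\int_{\mathcal C}\psi\,d\widehat\Pi=0$. By (11), $\int_{\mathcal C}\psi^2d\widehat\Pi\le CZ\mathcal E(\psi)$.

For $x\notin\mathcal C$, the measure $Q_x$ is supported where $f(x')\le f(x)-30H$. Hence
$$\widehat\Pi(dx)Q_x(dx')\le2e^{-28H}\lambda(dx)\widehat\Pi(dx').$$
Integrate the inequality $\psi(x)^2\le2\{\psi(x)-\psi(x')\}^2+2\psi(x')^2$ against $\widehat\Pi(dx)Q_x(dx')$ and use (12). This gives
$$\int_{\mathcal C^c}\psi^2d\widehat\Pi\le16Z\mathcal E(\psi)+4e^{-28H}\int\psi^2d\widehat\Pi.$$
Adding the two bounds and absorbing the last term proves $t_{\rm rel}\le CZ$.

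**Step 5. Mixing time.** Set $Q_x=\widehat\Pi(\cdot\mid\mathcal C)$ for $x\in\mathcal C$. By (11) and (12), $P(x,\cdot)\ge pQ_x$ for all $x$, with $p=c/Z$. We realize the chain by tossing a $p$-coin at each step and drawing from $Q_x$ on success.

By (9), some anchor lies within $3R$ of $\theta_0$. Thus every state has $|\theta-\theta_0|\le(4+2^J)R$ and $f\le\kappa H(4+2^J)^2$. Choose an integer $n\le C(J+\log\kappa)$ such that this bound is at most $2^{n-1}\cdot40H$, and put $T=\lceil20n/p\rceil$.

Suppose first that $T>e^H$. As in Zhong, Ji and Zheng, (7) and $w\ge1/2$ give $P(x,\cdot)\ge\widehat\Pi/(2W)$. Hence $t_{\rm mix}(1/4)\le4T$.

Now suppose $T\le e^H$. We show that $f$ rarely rises by much. By (7), the accepted part of $P(x,\cdot)$ is at most $e^{2H+f(x)}$ times the invariant measure $e^{-f}\lambda$. Summing over the time of the first accepted move gives
$$P^t\big(x,\{f\ge f(x)+10H\}\big)\le te^{-8H}.$$
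Take a union bound over pairs of times up to $T$. Except with probability $T^3e^{-8H}\le e^{-5H}$, the value of $f$ never exceeds an earlier value by $10H$.

On this event, after a success from a level $E>40H$, all later levels up to time $T$ are at most $E/4+10H\le E/2$. By Markov's inequality, at least $n$ successes occur by time $T$ with probability at least $19/20$. On both events, one of these successes starts from the core.

The state that follows the first success from the core has law $\widehat\Pi(\cdot\mid\mathcal C)$, independently of the time of that success. Therefore
$$d_{\rm TV}\big(P^T(x,\cdot),\widehat\Pi\big)\le1/20+e^{-5H}+e^{-39H}<1/4.$$
In both cases $t_{\rm mix}(1/4)\le C(J+\log\kappa)Z$. Submultiplicativity gives the bound for general $\delta$. ∎

### A.3 Proof of Theorem 3.3

**Step 1. Construction.** Let $u=\sqrt H/8$. Let $\mathcal Y_+$ be a maximal $10\sqrt d$-separated subset of the ball of radius $u$ centered at $(2u,0,\ldots,0)$. Put $\mathcal Y_-=-\mathcal Y_+$ and $\mathcal Y=\mathcal Y_+\cup\mathcal Y_-$, and call the points of $\mathcal Y$ *sites*. Volume bounds give, for $M=|\mathcal Y_+|$ and every $z\in\mathcal Y$,
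$$\left(\frac{u}{10\sqrt d}\right)^d\le M\le\left(1+\frac{u}{5\sqrt d}\right)^d,\qquad\sum_{y\in\mathcal Y}e^{-|z-y|^2/24}\le2.\tag{13}$$
For the last bound, at most $(2j+3)^d$ sites lie within $10(j+1)\sqrt d$ of $z$.

Place $\lceil e^{|z|^2}\rceil$ anchors at each site $z$. Let $s=2\log M$ and $\ell^2=12s$, and define
$$\chi(\theta)=s\,(1-|\theta|^2/\ell^2)_+^3.$$
Direct calculation gives $\|\nabla^2\chi\|\le1/2$, and $\chi(\theta)\le s-|\theta|^2/12$ for $|\theta|\le\ell$. When $H/d$ exceeds a large constant, $M$ is large and $10\sqrt d\le\ell\le u/100$.

The family consists of the functions
$$f_y(\theta)=|\theta|^2-\chi(\theta-y),\qquad f_{y,y'}(\theta)=f_y(\theta)-\chi(\theta-y'),\qquad y\in\mathcal Y_+,\ y'\in\mathcal Y_-,$$
up to additive constants. The two bumps have disjoint supports, so the Hessian bounds hold.

Near the anchors the gradients are $O(\sqrt H)$, so each function varies by $O(1)$ on each kernel support. Since $f\ge-s$ and $B\le4Me^{9u^2}$, we obtain $W\le Ce^{s+9u^2}\le e^H$. Finally, $R\ge\sqrt{4H/5}$ and the reservoir has diameter at most $6u$. The choice $r_0=6u$ gives Assumption 1 with $\kappa=2$ and $J=1$.

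**Step 2. Proof of (a).** Under $f_{y,y'}$, let $p(z)$ be the posterior mass of the anchors at site $z$. By (13),
$$p(z)\asymp e^{\chi(z-y)+\chi(z-y')-s}.$$
In particular $p(y),p(y')\ge c$. Within distance $\ell$ of $y$ we have $p(z)\le Ce^{-|z-y|^2/12}$, and the same holds for $y'$. All remaining sites have total mass at most $C/M$.

Let $\bar q(z,z')$ be the probability of proposing an anchor at $z'$ from a uniform anchor at $z$. As in (4), the flow between the two sites is at most
$$\min\{p(z)\bar q(z,z'),\,p(z')\bar q(z',z)\}\le\sqrt{p(z)p(z')}\ \frac{\bar q(z,z')+\bar q(z',z)}2.$$
Let $S$ be the set of anchors within $\ell$ of $y$. Then
$$F(S)\le\frac CM+C\sum_{z,z'\in\mathcal Y}e^{-|z-y|^2/24}e^{-|z'-y'|^2/24}\{\bar q(z,z')+\bar q(z',z)\}.$$
Sum this over the $M^2$ pairs $(y,y')$. By (13) and $\sum_{z,z'}\bar q(z,z')=2M$, the total is at most $CM$. Some pair therefore has $F(S)\le C/M$. Part (a) follows from (5) and (13).

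**Step 3. Proof of (b).** Take a maximal subset $\mathcal Y'\subset\mathcal Y_+$ with pairwise distances greater than $4\ell$. Balls of radius $5\ell$ around its points cover the ball of radius $u$, so
$$|\mathcal Y'|\ge\left(\frac u{5\ell}\right)^d\ge\left\{\frac{cH}{d\log(H/d)}\right\}^{d/2}.$$
The balls $O_y$ of radius $2\ell$ around the points $y\in\mathcal Y'$ are disjoint. Under $f_y$, the posterior gives $O_y$ mass at least $1-C/M\ge0.9$. The output of the algorithm must therefore lie in $O_y$ with probability at least $0.65$.

Run the algorithm on the function $|\theta|^2$ with the same random seed. The two runs agree until a query falls in $O_y$. So with probability at least $0.65$, a query or the output of this second run lies in $O_y$. The second run does not depend on $y$. Summing over $y$ gives $T+1\ge0.65|\mathcal Y'|$, and $|\mathcal Y'|\ge20$. ∎

**The factor $J$.** Let $d=1$, $h=0$ and $H=\log N$. Place $N$ anchors at $0$ and one at each of $4,4^2,\ldots,4^n$, where $n\le N^{1/4}$. The functions $f_j(\theta)=H(4^{-j}\theta-1)^2$, $j\in[n]$, satisfy Assumption 1 with $\kappa=1$, $r_0=4$ and $J\le2n$.

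Under $f_j$, the sites $0$ and $4^j$ have equal mass, and every other site has mass at most $N^{-9/16}$. For any graph, some site $4^j$ is proposed from a uniform anchor at $0$ with probability at most $1/n$. By (4), the flow out of $0$ is then at most $1/n+nN^{-9/16}\le2/n$. Hence $t_{\rm rel}\ge cJ$.

### A.4 Proof of Theorem 3.4

Let $p\propto e^{-V}$ be the population posterior, so that $p\le W_*\pi_0$. We regard $\widehat p$ as a measure on $\mathbb R^d$. Let $s$ be the scale in the statement, and put
$$t=s/\sqrt2,\qquad\alpha=\beta/\kappa,\qquad\eta=c\delta^5\varepsilon/\kappa,\qquad\ell=\log(1/\eta).$$
Since $\varepsilon\ge1/d$, we have $1/\eta\le(\kappa d/\delta)^C$. We may therefore assume $B\ge W_*(C\kappa/\varepsilon)^{d/2}\eta^{-4}$.

**Step 1. The smoothed target is accurate.** Put $w_b=p(m_b)/\{B\pi_0(m_b)\}$, so that $\widehat p_b=w_b/\sum_{b'}w_{b'}$. Let
$$\Delta=\Big\|\sum_bw_b\,\varphi_{s/2}(\cdot-m_b)-p*\varphi_{s/2}\Big\|_1.$$
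The sum is unbiased, and its pointwise variance is at most $(W_*/B)\,\varphi_{s/2}(0)\,(p*\varphi_{s/2})$.

The function $p(x)e^{\alpha|x-\widehat\theta|^2/2}$ is nonincreasing along rays from $\widehat\theta$. Hence $E_pe^{\alpha|X-\widehat\theta|^2/4}\le2^{d/2}$. Since $\alpha s^2\le1$, the integral of $e^{\alpha|z-\widehat\theta|^2/8}$ against $p*\varphi_{s/2}$ is at most $2^d$. The Cauchy–Schwarz inequality gives $(\int\sqrt{p*\varphi_{s/2}})^2\le(C/\alpha)^{d/2}$, and so
$$E\Delta\le\{(W_*/B)(C\kappa/\varepsilon)^{d/2}\}^{1/2}\le\eta^2.$$
Thus $\Delta\le\eta$ except with probability $\eta$. On this event,
$$\widehat p_b\le2w_b,\qquad d_{\rm TV}(\widehat p*\varphi_{s/2},\,p*\varphi_{s/2})\le\eta.\tag{14}$$

**Step 2. An inequality for an ideal chain.** Draw $b\sim\widehat p$ and $z\sim N(m_b,t^2I_d)$. Let $b'$ be a conditionally independent copy of $b$ given $z$. For $\psi:[B]\to[0,1]$, put $\Psi(z)=E[\psi(b)\mid z]$ and
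$$\mathcal Q(\psi)=E\{\psi(b)-\Psi(z)\}^2=\tfrac12E\{\psi(b)-\psi(b')\}^2.$$
We claim that (14) implies
$$\operatorname{Var}_{\widehat p}(\psi)\le(10\kappa/\varepsilon)\{\mathcal Q(\psi)+\eta\}.\tag{15}$$

Consider first $X\sim p$ and $Y\sim N(X,t^2I_d)$. Bessel's inequality gives
$$|\nabla_xE[\Psi(Y)\mid X=x]|^2\le t^{-2}\operatorname{Var}(\Psi(Y)\mid X=x).$$
An $\alpha$-strongly log-concave density satisfies $\operatorname{Var}_p(g)\le\alpha^{-1}E_p|\nabla g|^2$ (Brascamp and Lieb, 1976). Since $\alpha t^2\ge\varepsilon/(8\kappa)$, the law of total variance yields
$$\operatorname{Var}\Psi(Y)\le(1+8\kappa/\varepsilon)\,E\operatorname{Var}(\Psi(Y)\mid X).\tag{16}$$

Now take two conditionally independent copies of $z$ given $b$, and two of $Y$ given $X$. In each pair, the difference is $N(0,2t^2I_d)$ and is independent of the midpoint. The midpoints have laws $\widehat p*\varphi_{s/2}$ and $p*\varphi_{s/2}$. By (14), the laws of the two pairs are within total variation distance $\eta$. Since $0\le\Psi\le1$,
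$$E\operatorname{Var}(\Psi(Y)\mid X)\le E\operatorname{Var}(\Psi(z)\mid b)+\eta\le\mathcal Q(\psi)+\eta,\qquad\operatorname{Var}\Psi(z)\le\operatorname{Var}\Psi(Y)+\eta.$$
These bounds, (16), and the identity $\operatorname{Var}_{\widehat p}(\psi)=\mathcal Q(\psi)+\operatorname{Var}\Psi(z)$ prove (15).

**Step 3. Comparison with the graph.** Let $n_b=\sum_{b''}\varphi_s(m_b-m_{b''})$ and $\tau=C(\varepsilon d+\ell)$. Writing $x=m_b$, call $(b,z)$ *good* if:

- (a) $V(x)-V(\widehat\theta)\le2d\log2+2\ell$;
- (b) $|U(z)-U(x)|\le\tau$ and $|V(z)-V(x)|\le\tau$;
- (c) $n_b\le\varphi_s(0)+B(\pi_0*\varphi_s)(x)/\eta$;
- (d) $(\widehat p*\varphi_t)(z)\ge\eta\,(p*\varphi_t)(z)$.

Condition (d) fails with probability at most $\eta$ for every reservoir. For the other conditions, we average over reservoirs satisfying (14). Because $\widehat p_b\le2w_b$, at the cost of a factor of two we may take $x\sim p$ and the other anchors i.i.d. from $\pi_0$.

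Convexity gives $E_pe^{\{V-V(\widehat\theta)\}/2}\le2^d$. So (a) fails with probability at most $\eta$ by Markov's inequality, and the same is true of (c). Under (a), convexity and smoothness give
$$|\nabla V(x)|^2+|\nabla U(x)-\nabla U(\widehat\theta)|^2\le6\beta\{V(x)-V(\widehat\theta)\}.$$
By Assumption 2, both $|\nabla V(x)|^2$ and $|\nabla U(x)|^2$ are then at most $C\beta(d+\ell)$. Gaussian tail bounds show that, except with probability $C\eta$, the increments in (b) are at most
$$C\sqrt{\varepsilon(d+\ell)\ell}+C\varepsilon(d+\ell)\le\tau.$$
The averaged failure probability is thus at most $C\eta$. Consequently, with probability at least $1-\delta$, the reservoir satisfies (14) and makes $(b,z)$ bad with conditional probability at most $C\eta/\delta$. Fix such a reservoir.

Suppose $(b,z)$ and $(b',z)$ are both good, and write $y=m_{b'}$. Since $p(\widehat\theta)\ge(\alpha/2\pi)^{d/2}$, condition (a) and the lower bound on $B$ give
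$$B\pi_0(x)\ge Bp(x)/W_*\ge\varphi_s(0).$$
Convexity of $U$ gives $(\pi_0*\varphi_s)(x)\le\pi_0(x)e^{s^2|\nabla U(x)|^2/2}\le\pi_0(x)e^\tau$. Jensen's inequality gives $(p*\varphi_t)(z)\ge p(z)e^{-\varepsilon d}$. Hence
$$\frac{\widehat p_{b'}\,n_b}{(\widehat p*\varphi_t)(z)}\le\frac{4e^{\tau+\varepsilon d}}{\eta^2}\cdot\frac{p(y)}{p(z)}\cdot\frac{\pi_0(x)}{\pi_0(y)}\le\frac{4e^{4\tau+\varepsilon d}}{\eta^2}=:\Gamma.$$
The same bound holds with $b$ and $b'$ exchanged.

The triple $(b,z,b')$ has density $\widehat p_b\widehat p_{b'}\varphi_t(z-m_b)\varphi_t(z-m_{b'})/(\widehat p*\varphi_t)(z)$. Integrate over those $z$ for which both pairs are good, and use $\varphi_t*\varphi_t=\varphi_s$. For $b\ne b'$ the result is at most
$$\Gamma\,\varphi_s(m_b-m_{b'})\min\{\widehat p_b/n_b,\ \widehat p_{b'}/n_{b'}\}\le2J\Gamma\,\widehat p_bP(b,b').$$
Therefore $\mathcal Q(\psi)\le2J\Gamma\mathcal E(\psi)+C\eta/\delta$. By (15) and the choice of $\eta$, every $\psi:[B]\to[0,1]$ satisfies
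$$\operatorname{Var}_{\widehat p}(\psi)\le T\mathcal E(\psi)+\delta^4,\qquad T:=\frac{20\kappa J\Gamma}{\varepsilon}\le J(\kappa d/\delta)^Ce^{C\varepsilon d}.\tag{17}$$

**Step 4. Convergence.** Let $\psi_n$ be $\delta$ times the density of the chain at time $n$ with respect to $\widehat p$. Then $0\le\psi_n\le1$ and $\psi_{n+1}=P\psi_n$. The chain is lazy, so $\operatorname{Var}\psi_{n+1}\le\operatorname{Var}\psi_n-\mathcal E(\psi_n)$. With (17), this gives $\operatorname{Var}\psi_n\le\delta^4+e^{-n/T}$. The total variation distance is at most $\sqrt{\operatorname{Var}\psi_n}/(2\delta)$, which is below $\delta$ once $n\ge4T\log(1/\delta)$. ∎

### A.5 Proof of Theorem 3.5

Put $\sigma=\beta^{-1/2}$. The density of $y$ is $\nu=\pi_0*\varphi_\sigma$. Let $\widehat\nu(y)=B^{-1}\sum_b\varphi_\sigma(y-m_b)$, so that $\widehat p_b=\varphi_\sigma(y-m_b)/\{B\widehat\nu(y)\}$.

**Step 1. A typical event.** Direct integration gives $W_*=(1+\beta)^{d/2}e^{\xi/2}$, where $\xi=|y|^2/(1+\beta^{-1})$ is $\chi^2_d$. Except with probability $e^{-cd}$ we have $\xi\le2d$. In that case $\varepsilon\le(W_*/B)^{2/d}\le15\varepsilon$ and $|\nabla U(\widehat\theta)|^2\le|y|^2\le4d$, which proves the first assertion. For a small enough constant in the statement, also $W_*/B\le e^{-d}/16$.

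Given $y$, the ratio $\widehat\nu(y)/\nu(y)$ has mean one and variance at most $W_*/B$. So the event $\mathcal G=\{\xi\le2d,\ \widehat\nu(y)\ge\nu(y)/2\}$ has probability at least $1-2e^{-cd}$. On $\mathcal G$, every $\widehat p_b$ is at most $2W_*/B\le1/8$.

**Step 2. The chain rarely moves.** Let $a(y)=\sum_{b\ne b'}F(b,b')$ be the stationary probability of a move. Let $d_b$ be the distance from $m_b$ to the nearest other anchor. Bound the minimum in (4) by the geometric mean and integrate over $y$. Since $q$ does not depend on $y$,
$$\int a\,\widehat\nu\le\frac1B\sum_{b\ne b'}e^{-\beta|m_b-m_{b'}|^2/8}\,\frac{q(b,b')+q(b',b)}2\le\frac1B\sum_be^{-\beta d_b^2/8}.$$
The difference of two anchors has density at most $(4\pi)^{-d/2}$, so $\Pr(d_b\le r)\le B\{er^2/(2d)\}^{d/2}$. At $r^2=dB^{-2/d}/4$, this is at most $e^{-d/2}$. Hence
$$E[a(y)\mathbf 1_{\mathcal G}]\le2\big(e^{-d/2}+e^{-\varepsilon d/32}\big)\le4e^{-\varepsilon d/32}.$$
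By Markov's inequality, with probability at least $1-Ce^{-c\varepsilon d}$, the event $\mathcal G$ holds and $a(y)\le e^{-\varepsilon d/64}$.

**Step 3. Conclusion.** Since all atoms are at most $1/8$, some set $S$ has $\widehat p(S)\in[1/2,5/8]$. Start the chain from $\widehat p(\cdot\mid S)\le2\widehat p$. It moves within $n$ steps with probability at most $2na(y)$, so its distance from stationarity is at least $3/8-2na(y)$. This exceeds $1/4$ for all $n<e^{\varepsilon d/64}/16$. ∎
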